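# Note on a Sharp Factor Two in Optimally Deflating All Prescribed Eigenvalue Pairs of a Quadratic Matrix Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the search for a best conditioned deflation, studied by Liang, *CSIAM Trans. Appl. Math., 2:336–356, 2021*, for one pair of eigenvalues, extends to all pairs. Take a real quadratic matrix polynomial with nonsingular leading coefficient and simple eigenvalues, whose eigenpairs are given and grouped into real or conjugate pairs. One semidefinite program yields a transformation that deflates every pair and has at most twice the smallest possible condition number, whether or not symmetry must be preserved. Unless P = NP, no constant factor below two can be guaranteed in polynomial time, even for hyperbolic polynomials with positive definite coefficients. For symmetry-preserving transformations the same holds when no eigenvalue is real, so that the grouping is forced. On a second family of instances the gap survives every affine change of the eigenvalue parameter.

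**AMS subject classifications:** 65F35, 65F15, 68Q17, 90C22

**Key words:** deflation, quadratic matrix polynomials, condition number, semidefinite programming, hardness of approximation.

## 1 Introduction

Let
$$Q(\lambda)=\lambda^2M+\lambda C+K,\qquad M,C,K\in\mathbb R^{n\times n},\quad \det M\ne0 .$$
We call $Q$ symmetric if its coefficients are. A real eigenvalue $\lambda$ of a symmetric $Q$, with real eigenvector $x$, has positive or negative type according to the sign of $x^TQ'(\lambda)x$. A symmetric $Q$ is hyperbolic if $M$ is positive definite and $Q(\mu)$ is negative definite for some real $\mu$.

A deflation replaces $Q$ by a polynomial $\operatorname{diag}(Q_d,q)$ with the same spectrum, where the scalar quadratic $q$ carries two chosen eigenvalues. Tisseur, Garvey and Munro [14] achieved this by structure-preserving transformations of order $2n$, and asked which member of their family is best conditioned. For symmetric $Q$, Liang [11] treated this question through an optimization problem in three variables. He proposed an affine change of $\lambda$ to make it easier, and left the asymmetric case open.

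If the deflation is repeated $n-1$ times without breakdown, $Q$ becomes diagonal. We call the accumulated transformation a *complete deflation*. Its condition number governs the passage between the original problem and the $n$ scalar ones. Such transformations are also studied under the name of decoupling [3, 5, 9], and Garvey, Tisseur and Wang [6] give a parameterization of structure-preserving transformations. We know of no earlier result on the complexity of finding the best conditioned one.

The nearest results concern scaling and selection. Optimal diagonal scaling is a convex problem [2, Section 3.1]. The explicit scalings of van der Sluis [15] and their structured block versions [4] are optimal up to factors that grow with the dimension. Ipsen and Saibaba [8] prove hardness of selecting well conditioned columns, and Spielman and Zhang [13] prove hardness of choosing signs in a sum of rank-one matrices. These reductions do not address the constraints that the eigenvectors of a symmetric quadratic must satisfy.

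We determine the approximation threshold, assuming that the eigenvalues are simple and that the eigenpairs and their grouping are given.

- For every $\eta>0$, the optimum can be approached within the factor $2+\eta$ in polynomial time. This covers symmetric and asymmetric problems (Theorem 3.2).
- Every constant factor below $2$ is NP-hard to guarantee, already for hyperbolic $Q$ with positive definite coefficients. If symmetry must be preserved, this also holds for $Q$ with positive definite coefficients and no real eigenvalue (Theorem 5.4).
- If definiteness of $C$ and hyperbolicity are dropped, the lower bound persists when any affine change of $\lambda$ is allowed (Theorem 6.1).

The lower bounds apply to every method that produces a complete deflation, and so to every rule for choosing the parameters in successive steps of [11, 14].

Section 2 describes all complete deflations, and Section 3 relaxes the problem to a semidefinite program. Section 4 encodes a Boolean formula by pairs of vectors, which Section 5 turns into eigenvectors of a quadratic. Section 6 treats affine changes, and Section 7 closes with some remarks.

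**Notation.** We write $\|\cdot\|$ for the spectral norm, $\kappa_2(T)=\|T\|\|T^{-1}\|$, and $e_j$ for the $j$th column of $I_n$. The transpose $X^T$ involves no conjugation, $X^\dagger$ is the pseudoinverse, $\otimes$ is the Kronecker product, and $\preceq$ is the semidefinite order. For a $2\times2$ matrix put $X^\circ=X-\frac12(\operatorname{tr}X)I_2$. Since $X^\circ=\frac12(X-\operatorname{adj}X)$ and $\|\operatorname{adj}X\|=\|X\|$,
$$\|X^\circ\|\le\|X\|.\tag{1.1}$$

## 2 Describe all complete deflations

Throughout, $Q$ has $2n$ distinct eigenvalues, grouped into pairs $\lambda_j^\pm$ with eigenvectors $x_j^\pm$, $j=1,\dots,n$. A pair is either real, with real eigenvectors, or complex conjugate, with conjugate eigenvectors. Put $\iota_j=1$ in the first case and $\iota_j=\mathrm i$ in the second. Let $\chi_j=\iota_j^2$ and $q_j(\lambda)=(\lambda-\lambda_j^+)(\lambda-\lambda_j^-)$. Define
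$$F_Q=\begin{bmatrix}-M^{-1}C&-M^{-1}K\\ I&0\end{bmatrix},\qquad B_Q=\begin{bmatrix}0&M\\ M&C\end{bmatrix},$$
so that $B_QF_Q=\operatorname{diag}(M,-K)$.

A structure-preserving transformation is an equivalence $X\mapsto T_L^TXT$ that takes $B_Q$ and $B_QF_Q$ to the corresponding matrices of another quadratic. Our target is $D=\operatorname{diag}(m_1q_1,\dots,m_nq_n)$ with arbitrary nonzero real $m_j$. A nonsingular $T$ is the right factor of such a transformation exactly when
$$F_QT=TF_D,\tag{2.1}$$
and then $T_L^T=B_DT^{-1}B_Q^{-1}$. The matrix $F_D$ does not depend on the $m_j$.

**Definition 2.1.** A *complete deflation* is a real nonsingular $T$ satisfying (2.1). For symmetric $Q$, it *preserves symmetry* if $T^TB_QT=B_D$ for some $m_j$, that is, if one can take $T_L=T$. The infima of $\kappa_2(T)$ over these two classes are $\kappa_{\rm gen}(Q)$ and $\kappa_{\rm sym}(Q)$.

Clearly $\kappa_{\rm gen}\le\kappa_{\rm sym}$. Whenever symmetry is to be preserved, we assume that the members of each real pair have opposite types, and that the eigenvectors are scaled so that
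$$(x_j^\pm)^TQ'(\lambda_j^\pm)x_j^\pm=\sigma_j\,q_j'(\lambda_j^\pm),\qquad \sigma_j\in\mathbb R\setminus\{0\}.\tag{2.2}$$
This is possible because the left side is nonzero at a simple eigenvalue and $q_j'(\lambda_j^+)=-q_j'(\lambda_j^-)$.

Collect the data in $\Lambda_\pm=\operatorname{diag}(\lambda_j^\pm)$ and $X_\pm=[x_1^\pm\ \cdots\ x_n^\pm]$. Put $\Lambda=\operatorname{diag}(\Lambda_+,\Lambda_-)$ and
$$W=\begin{bmatrix}X_+\Lambda_+&X_-\Lambda_-\\ X_+&X_-\end{bmatrix},\quad V=\begin{bmatrix}\Lambda_+&\Lambda_-\\ I&I\end{bmatrix},\quad V_j=\begin{bmatrix}\lambda_j^+&\lambda_j^-\\1&1\end{bmatrix}.\tag{2.3}$$

**Lemma 2.2.** *The complete deflations are the matrices*
$$T=WEV^{-1},\qquad E=\operatorname{diag}(E_+,E_-),\quad E_\pm=\operatorname{diag}(a_j\pm\iota_jb_j),$$
*with $a_j,b_j\in\mathbb R$ and $a_j^2-\chi_jb_j^2\neq0$. Under (2.2), $T$ preserves symmetry if and only if $a_jb_j=0$ for all $j$.*

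*Proof.* We have $F_Q=W\Lambda W^{-1}$ and $F_D=V\Lambda V^{-1}$. So (2.1) says that $E=W^{-1}TV$ commutes with $\Lambda$, that is, $E$ is diagonal. The stated form of its entries expresses that $T$ is real and nonsingular.

For symmetric $Q$, both $B_Q$ and $B_QF_Q$ are symmetric. Hence $W^TB_QW$ commutes with $\Lambda$ and is diagonal, with the left sides of (2.2) as entries. Likewise $V^TB_DV$ is diagonal with entries $m_jq_j'(\lambda_j^\pm)$. Therefore $T^TB_QT=B_D$ means that $\sigma_j(a_j\pm\iota_jb_j)^2=m_j$ for both signs. Such an $m_j$ exists exactly when $a_jb_j=0$. □

The following matrices are real:
$$Z_j=V_j\operatorname{diag}(\iota_j,-\iota_j)V_j^{-1},\quad R_j=WV^{-1}(I_2\otimes e_j),\quad L_j=(I_2\otimes e_j^T)VW^{-1}.$$
They satisfy $Z_j^2=\chi_jI_2$ and $|\det Z_j|=1$. In these terms, each pair controls two columns of $T$ and two rows of $T^{-1}$:
$$T(I_2\otimes e_j)=R_j(a_jI_2+b_jZ_j),\qquad (I_2\otimes e_j^T)T^{-1}=(a_j'I_2+b_j'Z_j)L_j,\tag{2.4}$$
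where
$$(a_j',b_j')=\frac{(a_j,-b_j)}{a_j^2-\chi_jb_j^2}.\tag{2.5}$$

## 3 Relax the problem

We replace $zz^T$, where $z=(a_j,b_j,a_j',b_j')^T$, by a matrix $Y_j=[y_{rs}]\succeq0$ of order four. Call its leading and trailing $2\times2$ blocks $P_j$ and $P_j'$. For $Y_j=zz^T$, relation (2.5) is equivalent to
$$y_{13}+\chi_jy_{24}=1,\qquad y_{14}+y_{23}=0.\tag{3.1}$$
Define two linear maps, both monotone for $\preceq$:
$$G_j(P)=R_j\,[I_2\ \ Z_j]\,(P\otimes I_2)\,[I_2\ \ Z_j]^TR_j^T,$$
$$H_j(P)=L_j^T\,[I_2\ \ Z_j^T]\,(P\otimes I_2)\,[I_2\ \ Z_j^T]^TL_j.$$
When the $Y_j$ come from a complete deflation, (2.4) gives
$$TT^T=\sum_jG_j(P_j),\qquad T^{-T}T^{-1}=\sum_jH_j(P_j').\tag{3.2}$$
This leads to the semidefinite program
$$\min t\quad\text{subject to}\quad Y_j\succeq0,\ \ (3.1),\ \ \sum_jG_j(P_j)\preceq tI,\ \ \sum_jH_j(P_j')\preceq tI.\tag{3.3}$$
Its *symmetric version* also requires all $P_j$ and $P_j'$ to be diagonal.

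The rounding rests on the next lemma, whose proof is the rank reduction argument of Pataki [12].

**Lemma 3.1.** *Let $Y\succeq0$ satisfy (3.1) and have diagonal blocks $P,P'$. Then there is $z=(c^T,c'^T)^T$ with $c,c'\in\mathbb R^2$ such that $zz^T$ satisfies (3.1), $cc^T\preceq2P$ and $c'c'^T\preceq2P'$.*

*Proof.* For symmetric $\widetilde Y$ with diagonal blocks $\widetilde P,\widetilde P'$, let
$$\ell(\widetilde Y)=\operatorname{tr}(P^\dagger\widetilde P)+\operatorname{tr}(P'^\dagger\widetilde P').$$
Then $\ell(Y)\le4$. If $\widetilde Y\succeq0$ is nonzero and its range lies in that of $Y$, then the ranges of $\widetilde P,\widetilde P'$ lie in those of $P,P'$, and $\ell(\widetilde Y)>0$.

Start from $\widetilde Y=Y$, and write $\widetilde Y=UU^T$ with $U$ of full column rank $r$. If $r\ge2$, the symmetric matrices of order $r$ form a space of dimension at least three. So there is a symmetric $\Xi\ne0$ such that both linear forms in (3.1) vanish on $U\Xi U^T$. Choose its sign so that $\ell(U\Xi U^T)\le0$. By the first paragraph, $\lambda_{\min}(\Xi)<0$.

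Replace $\widetilde Y$ by $U(I-\Xi/\lambda_{\min}(\Xi))U^T$. This matrix is positive semidefinite, satisfies (3.1), and has a strictly smaller range and no larger value of $\ell$. It is nonzero by (3.1).

After at most three steps we reach $zz^T$. The numbers $\alpha=c^TP^\dagger c$ and $\alpha'=c'^TP'^\dagger c'$ are positive and have sum at most $4$. Moreover $cc^T\preceq\alpha P$ and $c'c'^T\preceq\alpha'P'$. Replacing $(c,c')$ by $(sc,c'/s)$ with $s^4=\alpha'/\alpha$ keeps (3.1) and turns both constants into $\sqrt{\alpha\alpha'}\le2$. □

**Theorem 3.2.** *Make the assumptions of Section 2. Let $t_{\rm gen}$ be the value of (3.3) and, for symmetric $Q$, let $t_{\rm sym}$ be the value of its symmetric version. With $\rho=\max_j\|Z_j\|^2\ge1$,*
$$t_{\rm gen}\le\kappa_{\rm gen}\le2t_{\rm gen},\qquad t_{\rm sym}\le\kappa_{\rm sym}\le\frac{2\rho}{1+\rho}\,t_{\rm sym}.$$
*Suppose that the given eigenpairs have rational real and imaginary parts, and let $0<\eta<1$. Then, in either class, a complete deflation within the factor $2+\eta$ of the optimum can be computed in time polynomial in the input length and $\log(1/\eta)$.*

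*Proof.* Multiply any complete deflation by a scalar so that $\|T\|=\|T^{-1}\|$. By (3.2) it gives a feasible point with $t=\kappa_2(T)$, whose blocks $P_j,P_j'$ are diagonal if $T$ preserves symmetry. This proves both lower bounds.

Conversely, take a feasible point with value $t$, and apply Lemma 3.1 to each $Y_j$. By monotonicity and (3.2), the resulting $T$ has $\|T\|^2\le2t$ and $\|T^{-1}\|^2\le2t$.

For the symmetric version put $\vartheta=2\rho/(1+\rho)$, and fix $j$. The numbers $\pi_1=\sqrt{y_{11}y_{33}}$ and $\pi_2=\sqrt{y_{22}y_{44}}$ have sum at least $1$, by (3.1) and $Y_j\succeq0$. Both $Z_jZ_j^T$ and $Z_j^TZ_j$ lie between $\rho^{-1}I$ and $\rho I$.

If $\pi_1\ge\pi_2$, set $\alpha=y_{11}+y_{22}/\rho$ and $\alpha'=y_{33}+y_{44}/\rho$. Then
$$G_j(P_j)\succeq\alpha R_jR_j^T,\qquad H_j(P_j')\succeq\alpha'L_j^TL_j,\qquad \sqrt{\alpha\alpha'}\ge\pi_1+\pi_2/\rho\ge1/\vartheta .$$
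Choose $b_j=0$ and $a_j=(\alpha/\alpha')^{1/4}$. Then $a_j^2\le\vartheta\alpha$ and $a_j'^2\le\vartheta\alpha'$.

If $\pi_1<\pi_2$, use $\alpha=y_{22}+y_{11}/\rho$ and $\alpha'=y_{44}+y_{33}/\rho$. The same inequalities hold with $R_jZ_j$ and $Z_jL_j$ in place of $R_j$ and $L_j$, and with $\pi_1,\pi_2$ exchanged. Choose $a_j=0$ and $b_j=(\alpha/\alpha')^{1/4}$. Summing over $j$ gives $\kappa_2(T)\le\vartheta t$.

It remains to bound the cost. Let $Y_j$ have diagonal entries $2$, entries $y_{13}=y_{31}=1$, and zeros elsewhere. This is strictly feasible for some $t_0$ of polynomial bit length. Next, $\operatorname{tr}G_j(P)$ is the inner product of $P$ with the Gram matrix of $R_j$ and $R_jZ_j$ in the Frobenius inner product. That Gram matrix is rational and positive definite, and the analogous statement holds for $H_j$. So on the part of the feasible set where $t\le2t_0$, all variables are bounded by a number of polynomial bit length.

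The ellipsoid method [7] therefore finds a rational feasible point within $\eta/4$ of the optimal value in polynomial time. Rounding takes a bounded number of operations on algebraic numbers of bounded degree for each $j$. Finally, approximate $(a_j,b_j)$ by rationals with polynomially many bits, keeping zeros, so that $\kappa_2(T)$ changes by at most $\eta/2$. Since the optimum is at least $1$, the total factor is at most $2+\eta$. □

## 4 Encode a formula

Our source of hardness is the following theorem.

**Theorem 4.1** (Austrin, Guruswami and Håstad [1])**.** *Fix an integer $w\ge1$. For formulas in conjunctive normal form with $2w+1$ literals per clause, it is NP-hard to distinguish those having an assignment that makes at least $w$ literals true in every clause from those that are unsatisfiable.*

We take $w=k^2-1$ with an integer $k\ge2$, and call formulas of the first kind *well satisfiable*. Thus each clause has $2k^2-1$ literals, and a well satisfying assignment leaves at most $k^2$ of them false.

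A *selection* from pairs of vectors $(u_j,v_j)$ is a choice $s_j\in\{u_j,v_j\}$ for each $j$. The other member of the pair is *rejected*. As in [13], each choice contributes only a rank-one matrix, so a variable must be represented by many choices that are forced to agree. To reach the sharp constant, every disagreement has to cost almost the full factor two.

**Lemma 4.2.** *From such a formula one can construct, in polynomial time, pairs $u_j,v_j\in\mathbb Q^m$, $j=1,\dots,p$, with the following properties.*

1. *The matrices $U_1=[u_1\ \cdots\ u_p]$ and $U_2=[v_1\ \cdots\ v_p]$ have norm at most $\sqrt2$.*
2. *If the formula is well satisfiable, some selection has $\|[s_1\ \cdots\ s_p]\|\le1$.*
3. *If it is unsatisfiable, every selection admits a unit vector $f$ and an index set $\mathcal J$ such that, for $j\in\mathcal J$, the rejected vector is orthogonal to $f$ and $\varphi_j:=|f^Ts_j|\ge1/k$, and*
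$$\sum_{j\in\mathcal J}\varphi_j^2\ge2(1-k^{-2}).$$

*Proof.* Let $d\ge2$ bound the number of occurrences of each variable. We build $\mathbb R^m$ as an orthogonal sum of coordinate spaces. Each clause $c$ gets a line, spanned by a unit vector $z_c$. Each variable gets a space with orthonormal basis
$$g_i\quad(i\bmod dk^2),\qquad h_r'\quad(r\bmod d).$$
In that space define
$$h_r=\frac1k\sum_{i\equiv r\ (\mathrm{mod}\ d)}g_i,\qquad g_i'=g_i+\frac1k(h_r'-h_r)\quad\text{for } i\equiv r\pmod d.$$
The $h_r$ are orthonormal. The vector $g_i'$ is the image of $g_i$ under the orthogonal map that exchanges each $h_r$ with $h_r'$ and fixes their common orthogonal complement. Hence the $g_i'$ are orthonormal and are orthogonal to every $h_r$. For $i\equiv r$ we have $h_r^Tg_i=h_r'^Tg_i'=1/k$.

There are two kinds of pairs.

- Each variable has the *ring pairs* $(g_i,g_{i+1}')$, for $i\bmod dk^2$.
- If its $r$th occurrence lies in clause $c$, it has the *occurrence pair* $(h_r',z_c/k)$ for a positive literal, or $(h_r,z_c/k)$ for a negated one.

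The first members form a union of two orthonormal systems. The second members consist of one orthonormal system and $2k^2-1$ copies of each $z_c/k$. This proves property 1.

For property 2, take a well satisfying assignment. Select all the $g_i$ for a true variable and all the $g_i'$ for a false one. In an occurrence pair, select the first member exactly when the literal is true. The selected vectors in the variable spaces are then orthonormal, and each $z_c/k$ is selected at most $k^2$ times.

For property 3, suppose first that some ring uses both first and second members. Going around it, we find $i$ such that pair $i$ selects $g_{i+1}'$ and pair $i+1$ selects $g_{i+1}$. Take $f=g_{i+1}$, and let $\mathcal J$ consist of these two pairs. The rejected vectors $g_i$ and $g_{i+2}'$ are orthogonal to $f$, because $d\ge2$. The two values $\varphi_j$ are $1-k^{-2}$ and $1$, which suffices.

Otherwise the rings define an assignment, and some clause $c$ has only false literals. Suppose that one of its occurrence pairs selects its first member, and call this vector $f$. If $f=h_r$, the variable is true, so the $g_i$ are selected and the $g_i'$ rejected. If $f=h_r'$, the roles are reversed. In both cases $k^2$ ring pairs have $\varphi_j=1/k$, the occurrence pair has $\varphi_j=1$, and all their rejected vectors are orthogonal to $f$. The squares add up to $2$.

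In the remaining case all $2k^2-1$ occurrence pairs of $c$ select $z_c/k$. Take these pairs and $f=z_c$. The squares add up to $2-k^{-2}$. □

## 5 Build the hard instances

We treat real and nonreal spectra together. Fix $\iota\in\{1,\mathrm i\}$ and put $\chi=\iota^2$. Choose rational numbers $\delta$ and $\tau$ with
$$0<\delta\le\frac1{4k},\qquad 0<\tau<\omega:=\delta^2 .$$
The symbol $O(\cdot)$ denotes a bound in norm with an absolute constant, and $O_\delta(\cdot)$ a bound whose constant depends only on $\delta$. No constant depends on the formula. We always take $\tau$ sufficiently small in terms of $\delta$.

Let $n=p+2m$ and $A_\pm=U_2\pm\iota U_1$. Define
$$\Omega_\pm=\begin{bmatrix}0&-A_\pm^T&-A_\pm^T\\ A_\pm&0&0\\ A_\pm&0&0\end{bmatrix},\qquad \Delta=\operatorname{diag}(I_p,\ \delta^{-2}I_m,\ \delta^2I_m).$$
The matrices $\Omega_\pm$ are skew-symmetric and have norm at most $4$. Their Cayley transforms therefore satisfy
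$$\Theta_\pm:=(I-\tfrac\delta2\Omega_\pm)^{-1}(I+\tfrac\delta2\Omega_\pm)=I+\delta\Omega_\pm+O(\delta^2),\qquad\Theta_\pm^T\Theta_\pm=I.\tag{5.1}$$
We prescribe the eigenpairs
$$X_\pm=\Delta\Theta_\pm,\qquad \lambda_j^\pm=-1\pm\iota\omega-j\tau/n.\tag{5.2}$$
These eigenvalues are distinct, and $X_\pm^{-T}=\Delta^{-1}\Theta_\pm$. The purpose of $\Delta$ is to magnify one copy of $A_\pm$ in $T$ and the other in $T^{-1}$.

Form $W$ and $V$ by (2.3). At $\tau=0$ they become
$$W_0=(V_0\otimes I)\operatorname{diag}(X_+,X_-)\quad\text{and}\quad V_0\otimes I,\qquad V_0=\begin{bmatrix}-1+\iota\omega&-1-\iota\omega\\1&1\end{bmatrix}.$$
These matrices and their inverses are $O_\delta(1)$. Hence $W$ is nonsingular, and
$$W^{\pm1}=W_0^{\pm1}+O_\delta(\tau),\qquad V_j^{\pm1}=V_0^{\pm1}+O_\delta(\tau).\tag{5.3}$$

We shall use the identity
$$V_0\operatorname{diag}(\xi_+,\xi_-)V_0^{-1}=\frac{\xi_++\xi_-}2I_2+\frac{\xi_+-\xi_-}{2\iota}Z,\tag{5.4}$$
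in which
$$Z=\frac1\omega\begin{bmatrix}-1&-1+\chi\omega^2\\1&1\end{bmatrix}=2\delta^{-2}\big(N+O(\delta^4)\big),\qquad N=\frac12\begin{bmatrix}-1&-1\\1&1\end{bmatrix}.\tag{5.5}$$
Here $\operatorname{tr}Z=0$ and $\|N\|=1$.

First we check that (5.2) belongs to a quadratic. The use of orthogonal matrices for this inverse problem goes back to Lancaster and Prells [10].

**Lemma 5.1.** *There is a real symmetric $Q$ with positive definite $M,C,K$ that has the eigenpairs (5.2) and satisfies (2.2). It is hyperbolic if $\iota=1$.*

*Proof.* Put $\Sigma=\operatorname{diag}(2\iota\omega I,-2\iota\omega I)$, $F=W\Lambda W^{-1}$ and $B=W^{-T}\Sigma W^{-1}$. Both $F$ and $B$ are real. Indeed, for $\iota=\mathrm i$, conjugation exchanges the two block columns of $W$ and the two diagonal blocks of $\Lambda$ and of $\Sigma$.

The $(2,2)$ block of $B^{-1}=W\Sigma^{-1}W^T$ vanishes, because $X_+X_+^T=X_-X_-^T=\Delta^2$. Both off-diagonal blocks equal the symmetric matrix
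$$\frac1{2\iota\omega}\big(X_+\Lambda_+X_+^T-X_-\Lambda_-X_-^T\big),$$
which must be nonsingular. Call it $M^{-1}$. Then $B=\begin{bmatrix}0&M\\M&C\end{bmatrix}$ with $C$ symmetric.

By the form of $W$, the second block row of $F$ is $[I\ \ 0]$. So the symmetric matrix $BF=W^{-T}\Sigma\Lambda W^{-1}$ has first block row $[M\ \ 0]$, and equals $\operatorname{diag}(M,-K)$ with $K$ symmetric. Thus $B=B_Q$ and $F=F_Q$. The equation $W^TBW=\Sigma$ gives (2.2) with $\sigma_j=1$.

At $\tau=0$ the construction yields $((\lambda+1)^2-\chi\omega^2)\Delta^{-2}$. Its coefficients are positive definite, and for $\chi=1$ its value at $-1$ is negative definite. By (5.3) the coefficients change by $O_\delta(\tau)$, so these properties persist. □

Next we turn a good selection into a good deflation.

**Lemma 5.2.** *If the formula is well satisfiable, then $\kappa_{\rm sym}(Q)\le4\delta^{-6}(1+O(\delta))$.*

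*Proof.* Let $S=[s_1\ \cdots\ s_p]$ be a selection with $\|S\|\le1$. Put $(a_j,b_j)=(0,1)$ if $j\le p$ and $s_j=v_j$, and $(a_j,b_j)=(1,0)$ otherwise. The corresponding $T$ preserves symmetry. Let
$$P=\tfrac12(\Theta_+E_++\Theta_-E_-),\qquad R=\tfrac1{2\iota}(\Theta_+E_+-\Theta_-E_-).$$
The matrix $E_+^2=E_-^2$ is diagonal with entries $\pm1$, and $E_\pm^{-1}=E_+^2E_\pm$. So (5.3) and (5.4) give
$$T=I_2\otimes\Delta P+Z\otimes\Delta R+O_\delta(\tau),$$
$$T^{-1}=I_2\otimes E_+^2P^T\Delta^{-1}+Z\otimes E_+^2R^T\Delta^{-1}+O_\delta(\tau).$$

Both $P$ and $R$ are $O(1)$. By (5.1), the second and third block rows of $R$ each equal $\delta[S\ \ 0\ \ 0]+O(\delta^2)$. Hence
$$\|\Delta^{\pm1}R\|\le\delta^{-1}+O(1),\qquad \|\Delta^{\pm1}P\|=O(\delta^{-2}).$$
With (5.5) we obtain $\|T^{\pm1}\|\le2\delta^{-3}(1+O(\delta))$. □

The converse must hold however widely the numbers $a_j,b_j$ vary in size. We prove it by exhibiting $2\times2$ compressions of $T$ and $T^{-1}$, which will also serve in Section 6. Call a complete deflation *admissible* if $\iota=1$, or if $\iota=\mathrm i$ and it preserves symmetry.

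**Lemma 5.3.** *Let the formula be unsatisfiable and let $T$ be admissible. There are unit vectors $f_1,f_2,\theta,\theta'\in\mathbb R^n$ and numbers $\beta,\beta'>0$ such that*
$$\big[(I_2\otimes f_1^T)\,T\,(I_2\otimes\theta)\big]^\circ=\beta\,(N+O(k\delta)),$$
$$\big[(I_2\otimes\theta'^T)\,T^{-1}(I_2\otimes f_2)\big]^\circ=\beta'(N+O(k\delta)),$$
*and $\beta\beta'\ge8\delta^{-6}(1-k^{-2})$. The error constants do not depend on $T$.*

*Proof.* Let $\mu_j=\max(|a_j|,|b_j|)$ and $\mu_j'=\max(|a_j'|,|b_j'|)$. Admissibility means that $\chi=1$ or $a_jb_j=0$. In either case (2.5) gives
$$\mu_j\mu_j'=\frac{\max(a_j^2,b_j^2)}{|a_j^2-\chi b_j^2|}\ge1.\tag{5.6}$$
For $j\le p$, select $u_j$ if $|a_j|>|b_j|$, and $v_j$ otherwise. By (2.5), the primed numbers define the same selection. Take $f$ and $\mathcal J$ from Lemma 4.2, and put $f_1=(0,f^T,0)^T$ and $f_2=(0,0,f^T)^T$.

Fix $j\in\mathcal J$. By (5.1), the numbers $\alpha_\pm=f_1^TX_\pm e_j$ and $\alpha_\pm'=e_j^TX_\pm^{-1}f_2$ both have the form
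$$\delta^{-1}\big(f^Tv_j\pm\iota f^Tu_j+O(\delta)\big).\tag{5.7}$$
Let $\Phi_j=(I_2\otimes f_1^T)T(I_2\otimes e_j)$. This matrix involves only the parameters of pair $j$:
$$\begin{aligned}\Phi_j&=(I_2\otimes f_1^T)W(I_2\otimes e_j)\operatorname{diag}(a_j+\iota b_j,\ a_j-\iota b_j)V_j^{-1}\\&=V_0\operatorname{diag}\big(\alpha_+(a_j+\iota b_j),\ \alpha_-(a_j-\iota b_j)\big)V_0^{-1}+\mu_jO_\delta(\tau).\end{aligned}$$
By (5.4) and (5.7),
$$\Phi_j^\circ=\delta^{-1}\big(a_jf^Tu_j+b_jf^Tv_j+\mu_jO(\delta)\big)Z+\mu_jO_\delta(\tau).$$
The rejected vector is orthogonal to $f$, so $a_jf^Tu_j+b_jf^Tv_j=\pm\mu_j\varphi_j$. Using $\varphi_j\ge1/k$ and (5.5), we get
$$\Phi_j^\circ=\pm2\delta^{-3}\mu_j\varphi_j\,(N+O(k\delta)).\tag{5.8}$$

Similarly, $\Phi_j'=(I_2\otimes e_j^T)T^{-1}(I_2\otimes f_2)$ equals
$$V_0\operatorname{diag}\big(\alpha_+'(a_j'+\iota b_j'),\ \alpha_-'(a_j'-\iota b_j')\big)V_0^{-1}+\mu_j'O_\delta(\tau).$$
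It therefore satisfies (5.8) with $\mu_j'$ in place of $\mu_j$.

Let $\theta$ be the unit vector supported on $\mathcal J$ whose entries are a positive multiple of $\pm\mu_j\varphi_j$, with the signs in (5.8). Define $\theta'$ from the $\Phi_j'$ in the same way. In $\sum_j\theta_j\Phi_j^\circ$ and $\sum_j\theta_j'\Phi_j'^\circ$, the relative errors enter as convex combinations. So the two asserted formulas hold with
$$\beta=2\delta^{-3}\Big(\sum_{j\in\mathcal J}\mu_j^2\varphi_j^2\Big)^{1/2},\qquad \beta'=2\delta^{-3}\Big(\sum_{j\in\mathcal J}\mu_j'^2\varphi_j^2\Big)^{1/2}.$$
The Cauchy–Schwarz inequality and (5.6) give $\beta\beta'\ge4\delta^{-6}\sum_{j\in\mathcal J}\varphi_j^2$. Lemma 4.2 completes the proof. □

Together these lemmas give the lower bound.

**Theorem 5.4.** *For every $\varepsilon\in(0,1)$ there is a constant $\gamma$ with the following property. Let the input be a symmetric $Q$ with positive definite $M,C,K$ and simple eigenvalues, together with its grouped eigenpairs, which satisfy (2.2) and have rational real and imaginary parts.*

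1. *For hyperbolic $Q$, it is NP-hard to distinguish $\kappa_{\rm sym}(Q)\le\gamma$ from $\kappa_{\rm gen}(Q)\ge(2-\varepsilon)\gamma$.*
2. *For $Q$ without real eigenvalues, it is NP-hard to distinguish $\kappa_{\rm sym}(Q)\le\gamma$ from $\kappa_{\rm sym}(Q)\ge(2-\varepsilon)\gamma$.*

*Proof.* Use $\iota=1$ for part 1 and $\iota=\mathrm i$ for part 2. Let $\gamma=4\delta^{-6}(1+c_0\delta)$, where $c_0$ is the absolute constant in Lemma 5.2. A well satisfiable formula then gives $\kappa_{\rm sym}\le\gamma$. For an unsatisfiable formula, Lemma 5.3 and (1.1) show that every admissible $T$ has
$$\kappa_2(T)\ge8\delta^{-6}(1-k^{-2})(1-O(k\delta)).$$
Choose $k$, and then $\delta$, so that this is at least $(2-\varepsilon)\gamma$. Finally choose $\tau$.

These choices depend only on $\varepsilon$. The instance is obtained from $U_1,U_2$ by a fixed number of matrix sums, products and inversions over $\mathbb Q(\mathrm i)$, hence in polynomial time. Now apply Theorem 4.1. □

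Since $\kappa_{\rm gen}\le\kappa_{\rm sym}$, part 1 applies to both optimization problems. Unless P = NP, the factor $2+\eta$ in Theorem 3.2 therefore cannot be replaced by any constant below $2$ in either of them. The threshold $\gamma$ does not grow with $n$.

## 6 Change the eigenvalue parameter

Liang [11] recommends deflating
$$Q_\nu(\lambda)=\nu_1^{-2}Q(\nu_1\lambda+\nu_2),\qquad \nu=(\nu_1,\nu_2)\in\mathbb R^2,\quad\nu_1\ne0,$$
for a suitable $\nu$, and in his tests this usually lowers the condition number. The spectra in Section 5 form one small cluster, so one may suspect that such a change removes the difficulty. We show that in general it does not.

The polynomial $Q_\nu$ has the same eigenvectors as $Q$, and (2.2) remains valid. Both $W$ and $V$ are multiplied on the left by $\Psi\otimes I$, where
$$\Psi=\begin{bmatrix}1/\nu_1&-\nu_2/\nu_1\\0&1\end{bmatrix}.$$
By Lemma 2.2, the complete deflations of $Q_\nu$ are the matrices $(\Psi\otimes I)T(\Psi^{-1}\otimes I)$, where $T$ is a complete deflation of $Q$. Such a matrix preserves symmetry exactly when $T$ does. For $Q(-\lambda)$, the matrix $\Psi$ is $J=\operatorname{diag}(-1,1)$.

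**Theorem 6.1.** *For every $\varepsilon\in(0,1)$ there is a constant $\gamma$ with the following property. Let the input be a symmetric $\widehat Q$ with positive definite leading coefficient and simple eigenvalues, with eigenpairs given as in Theorem 5.4.*

1. *If all eigenvalues are real, it is NP-hard to distinguish $\kappa_{\rm sym}(\widehat Q)\le\gamma$ from $\inf_\nu\kappa_{\rm gen}(\widehat Q_\nu)\ge(2-\varepsilon)\gamma$.*
2. *If no eigenvalue is real, it is NP-hard to distinguish $\kappa_{\rm sym}(\widehat Q)\le\gamma$ from $\inf_\nu\kappa_{\rm sym}(\widehat Q_\nu)\ge(2-\varepsilon)\gamma$.*

*Proof.* Let $\widehat Q(\lambda)=\operatorname{diag}(Q(\lambda),Q(-\lambda))$, with $Q$ from Section 5 and the inherited pairs. The two blocks have their spectra in opposite open half-planes, so all eigenvalues are simple. By Lemma 2.2, a complete deflation $\widehat T$ of $\widehat Q_\nu$ is, up to a permutation, the direct sum of
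$$(\Psi\otimes I)\,T_1\,(\Psi^{-1}\otimes I)\qquad\text{and}\qquad(\Psi J\otimes I)\,T_2\,(J\Psi^{-1}\otimes I).$$
Here $T_1,T_2$ are arbitrary complete deflations of $Q$, and $\widehat T$ preserves symmetry exactly when both do.

For a well satisfiable formula, take $\Psi=I$ and $T_1=T_2$ from Lemma 5.2. Then $\kappa_2(\widehat T)\le\gamma:=4\delta^{-6}(1+c_0\delta)$.

For an unsatisfiable formula, let $T_1,T_2$ be admissible. For $i=1,2$, let $\Gamma_i=\beta_i(N+O(k\delta))$ be the traceless part of the compression of $T_i$ in Lemma 5.3. Taking traceless parts commutes with similarity, so (1.1) gives
$$\|\widehat T\|^2\ge\|\Psi\Gamma_1\Psi^{-1}\|\,\|\Psi J\Gamma_2J\Psi^{-1}\|.$$
The right side is at least the spectral radius of $\Gamma_1J\Gamma_2J$, which does not involve $\Psi$. Since $JNJ=N^T$,
$$\Gamma_1J\Gamma_2J=\beta_1\beta_2\,(NN^T+O(k\delta)).$$
The matrix in parentheses has trace $1+O(k\delta)$ and determinant $O(k\delta)$, and hence an eigenvalue $1+O(k\delta)$. Thus $\|\widehat T\|^2\ge\beta_1\beta_2(1-O(k\delta))$.

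The same argument gives $\|\widehat T^{-1}\|^2\ge\beta_1'\beta_2'(1-O(k\delta))$. Therefore, for every $\nu$,
$$\kappa_2(\widehat T)\ge8\delta^{-6}(1-k^{-2})(1-O(k\delta)).$$
Choose $k,\delta,\tau$ as in the proof of Theorem 5.4. □

## 7 Concluding remarks

For simple eigenvalues and prescribed pairs, the best conditioned complete deflation can be approximated in polynomial time within any factor above two, and within no constant factor below two unless P = NP. In the symmetric problem the obstruction is the choice between $a_j=0$ and $b_j=0$ for each pair. Once these choices are fixed, only a convex scaling problem remains.

For a real pair both choices give $m_j$ the same sign. For a conjugate pair they give opposite signs, so our results for nonreal spectra use the freedom in the sign of $m_j$ allowed by Definition 2.1.

Our theorems concern the accumulated transformation, and they do not assert hardness of the one-pair problem in [11]. We have not determined the threshold when real eigenvalues may be regrouped freely. We also do not know whether the factor $2\rho/(1+\rho)$ is best possible for each fixed $\rho>1$.
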